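\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\LID}{\texttt{LID}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}

\title{On Optimal Transport, Intrinsic Dimension, and Flow Matching:\\ An Exponential Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data in $\R^D$ lies on a union of submanifolds, the local intrinsic dimension (LID) of a datum is the dimension of the submanifold containing it. Diffusion models give cheap access to this number. \citet{leung2025} proved that the diffusion-based estimator FLIPD is correct on smooth submanifolds, and asked for a tractable estimator that works with a successfully trained velocity field from any flow matching method, including those based on optimal transport (OT). We show that no such black-box estimator exists. We construct distributions on well-separated unit spheres, and Lipschitz velocity fields that follow the OT flow exactly on all but an $e^{-cD}$ fraction of its trajectories. Given a random datum, every estimator needs $e^{\Omega(D)}$ evaluations of the field and its derivatives to decide whether the LID is $1$ or $\lfloor D/2\rfloor$. On the same distributions, a single evaluation of the divergence of the exact OT field returns the LID, so the whole obstruction comes from an exponentially small training error. The lower bound extends to all nearly optimal couplings, including entropic OT with inverse-polynomial regularization. In contrast, with the independent coupling used by diffusion models, $O(D)$ evaluations recover the LID from any field with training error at most $D^{-2}$.
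\end{abstract}

\section{Introduction}

High-dimensional data is often modelled as lying on a disjoint union of low-dimensional submanifolds of $\R^D$. The dimension of the submanifold through a datum $x$ is its \emph{local intrinsic dimension}, $\LID(x)$. It measures the complexity of $x$, and is used to detect outliers and memorized examples. Classical estimators need many observations near $x$, and so suffer from the curse of dimensionality. Estimators built on generative models replace these observations with a few evaluations of a trained network \citep{tempczyk2022,stanczuk2024,kamkari2024}.

A leading example is FLIPD \citep{kamkari2024}. It uses a diffusion model to evaluate the right-hand side of
\begin{equation}\label{eq:flipd}
\LID(x)=D+\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho_{\mathcal N}(x,\delta),
\end{equation}
where $\varrho_{\mathcal N}(\cdot,\delta)$ is the data distribution smoothed by Gaussian noise of standard deviation $e^\delta$. \citet{leung2025} proved \eqref{eq:flipd} for separated unions of smooth submanifolds. They observed that FLIPD carries over to flow matching whenever the velocity field determines the score, and that this should not be expected when noise and data are paired by optimal transport (OT). They posed the problem of estimating $\LID(x)$ tractably from a successfully trained field $\hat v$ alone, whichever flow matching method produced it. They also pointed out that their guarantee concerns perfectly learned models, and asked how training error affects it.

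In this work we answer the first question in the negative for estimators that access $\hat v$ by evaluating it and its derivatives. The reason is training error. We construct distributions whose exact OT velocity $v$ satisfies an analogue of \eqref{eq:flipd} with no limit at all:
\begin{equation}\label{eq:exact}
\LID(x)=D-t\Tr\nabla v(x,t)\qquad\text{for every datum $x$ and every $t\in(0,1)$.}
\end{equation}
Yet these distributions admit fields $\hat v$, with training error $e^{-\Omega(D)}$, from which no estimator can learn anything useful about the LID of a typical datum in fewer than $e^{\Omega(D)}$ evaluations. We also show that this cannot happen when noise and data are paired independently. Thus the choice of coupling alone changes the cost of LID estimation from linear to exponential in $D$.

\section{Setup and Background}

\subsection{Setup and Notation}

We write $\gamma$ for the standard Gaussian measure on $\R^D$ and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. Throughout, $D$ is larger than a universal constant.

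The data has a density $p$ on $\M=\cup_j\M_j$ with respect to the Riemannian measures of the components, and $\LID(x)=\dim\M_j$ for $x\in\M_j$. We use $p$ for the distribution as well. Let $\mathcal P_D$ be the class of such distributions for which:
\begin{enumerate}
\item[(i)] the $\M_j$ are finitely many round spheres of radius $1$ and positive dimension, contained in $\{\|x\|\le\sqrt D\}$, and at distance at least $2$ from one another;
\item[(ii)] $p$ is positive, and $\log p$ is $D^2$-Lipschitz on each $\M_j$ for the geodesic distance.
\end{enumerate}
Every $p\in\mathcal P_D$ satisfies the hypotheses of \citet[Corollary 1]{leung2025} at every point of $\M$.

A \emph{$q$-query estimator} is a measurable, possibly randomized procedure. It receives a point $x$ and makes at most $q$ adaptive queries to a field $\hat v:\R^D\times(0,1)\to\R^D$. A query is a pair $(y,t)\in\R^D\times(0,1]$. The answer is the germ of $\hat v$ at $(y,t)$, which includes the value and all derivatives that exist there, or their limits if $t=1$. Computation between queries is unrestricted.

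\subsection{Flow Matching and FLIPD}

Flow matching \citep{lipman2023,liu2023,albergo2023} starts from a coupling of $X\sim p$ and $Z\sim\gamma$, and sets
\begin{equation}
X_t=(1-t)X+tZ,\qquad v(y,t)=\E[Z-X\mid X_t=y].
\end{equation}
A model $\hat v$ is fitted by regressing $Z-X$ on $(X_t,t)$. Samples are generated by solving $\dot y=\hat v(y,t)$ from $t=1$ down to $t=0$, starting from Gaussian noise. The \emph{training error} at time $t$ is the excess regression loss,
\begin{equation}\label{eq:error}
\err_t(\hat v)=\E\|\hat v(X_t,t)-v(X_t,t)\|^2\le\E\|\hat v(X_t,t)-(Z-X)\|^2 .
\end{equation}
Both $v$ and $\err_t$ depend on the coupling.

For the \emph{independent coupling}, the score of $X_t$ is $s(y,t)=-(y+(1-t)v(y,t))/t$, so the flow is a reparametrized diffusion model. FLIPD is $D+t^2(\Tr\nabla s+\|s\|^2)$, evaluated at $((1-t)x,t)$. Its trace part is $D+t^2\Tr\nabla s=(1-t)(D-t\Tr\nabla v)$, which explains the form of \eqref{eq:exact}.

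The \emph{OT coupling} minimizes $\E\|X-Z\|^2$, and we denote the minimum by $W_2^2(p,\gamma)$. It is the coupling targeted by OT flow matching \citep{tong2024,pooladian2023}, and has the form $X=T(Z)$ for a monotone map $T$. Monotonicity makes $z\mapsto(1-t)T(z)+tz$ injective for $t>0$. On the image of this map the exact velocity is therefore
\begin{equation}\label{eq:otvel}
v\big((1-t)T(z)+tz,\,t\big)=z-T(z),
\end{equation}
and its trajectories are straight lines. The \emph{entropic OT coupling} with regularization $\varepsilon$ minimizes $\E\|X-Z\|^2$ plus $\varepsilon$ times the mutual information of $X$ and $Z$.

\section{Related Work}

The estimators of \citet{tempczyk2022}, \citet{stanczuk2024} and \citet{kamkari2024} all rely on noise that is independent of the data. So does that of \citet{yeats2025}, who showed that the denoising loss at a datum estimates its LID when curvature and density variation are negligible. Our upper bound for the independent coupling is a quantitative analysis of their estimator. \citet{seo2026} studied minimax rates for estimating the FLIPD field from samples, whereas our estimators are given a model that is already trained.

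Existing results on the geometry of OT flows are positive. \citet{fukumizu2026} expressed the exact OT velocity through a proximal operator, and showed that its dynamics contract normal directions while preserving tangential ones. Identity \eqref{eq:exact} is an elementary instance of this behaviour, and our building block \eqref{eq:vomega} is a special case of their proximal formula. \citet{khoo2026} recover local manifold structure from a pretrained OT flow, starting from the preimage of the query point. \citet{sobieski2026} apply an LID-based correction to an OT flow model in experiments. We know of no earlier lower bound on the number of model evaluations needed to estimate LID from a flow.

The closest work in technique is that of \citet{xun2026}, who proved that diffusion \emph{sampling} needs $\widetilde\Omega(\sqrt D)$ score queries. They use random codebooks, a Lipschitz oracle that is masked away from typical inputs, and a coupling with an uninformative run. We share this general strategy. Their hidden quantity is a noise level, which polynomially many queries can locate. In our setting sampling takes a single query and the estimator is handed a point of the support, so a different hiding mechanism is needed. \citet{montanari2025} showed that a nearly optimal score matching loss is compatible with failure to sample; our fields do sample correctly. \citet{balakrishnan2026} gave statistical separations between estimating optimal and non-optimal transport maps. Finally, our supports are built on the random subcube model of \citet{mora2008}, and Proposition~\ref{prop:typical} uses the change of measure familiar from rate-distortion theory.

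\section{Result Statements and Discussion}

We now state our results. Section~\ref{sec:proofs} gives the construction and reduces the results to five propositions, which are proved in the appendices.

\begin{theorem}\label{th:main}
There are universal constants $c,C>0$ such that the following holds for all large $D$ and all integers $1\le d_0<d_1\le D/2$. There is a random pair $(p,\hat v)$, where $p\in\mathcal P_D$ has components of dimension $d_0$ or $d_1$, every realization of which has these properties for the OT coupling:
\begin{enumerate}
\item[(a)] The field $\hat v$ is continuous, $\|\hat v\|\le C\sqrt D$, and $\hat v(\cdot,t)$ is $\frac{C}{t(1-t)}$-Lipschitz on $\R^D$.
\item[(b)] For all $z$ in an open set of Gaussian measure at least $1-e^{-cD}$, the trajectory of $\hat v$ from $z$ is exactly $t\mapsto(1-t)T(z)+tz$. Moreover, $\err_t(\hat v)\le e^{-cD}$ for every $t\in(0,1)$.
\item[(c)] The exact velocity satisfies \eqref{eq:exact}.
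\end{enumerate}
Nevertheless, every $q$-query estimator that is given $X\sim p$ and access to $\hat v$ has an output $\hat d$ satisfying
\begin{equation}\label{eq:lower}
\Prob\big(\hat d=\LID(X)\big)\le\tfrac12+(q+1)e^{-cD}.
\end{equation}
\end{theorem}

The probability in \eqref{eq:lower} is over the pair, the datum and the estimator's randomness. By averaging, each estimator obeys the same bound on some fixed pair. Taking $d_0=1$ and $d_1=\lfloor D/2\rfloor$ shows that even additive error $D/5$ is exponentially hard to achieve with probability $2/3$.

The model is successfully trained by the usual standards. By (b), its samples are within $e^{-cD}$ of $p$ in total variation, and one Euler step produces them. The trajectories in (b) fill an open set at each time, so all spatial derivatives of $\hat v$ and $v$ agree at $X_t$ with probability at least $1-e^{-cD}$. Accuracy of the Jacobian on typical inputs therefore does not help.

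Access to a dataset does not help either. A query at $(Z,1)$ simulates a draw from $p$ up to error $e^{-cD}$, so \eqref{eq:lower} persists, with a smaller $c$, if the estimator also receives $q$ independent samples. On the other hand, our distributions have fewer than $2^D$ components, so $e^{O(D)}$ samples reveal the sphere through a typical datum. Up to the constant in the exponent, the trained flow is no more useful than raw data.

The lower bound does not require the coupling to be exactly optimal.

\begin{corollary}\label{cor:near}
Let $(p,\hat v)$ be any realization in Theorem~\ref{th:main}. Take any coupling of $p$ and $\gamma$, and let $\Delta=\E\|X-Z\|^2-W_2^2(p,\gamma)$. The training error of $\hat v$ for this coupling satisfies
\begin{equation}
\sup_{0<t<1}\err_t(\hat v)\le CD^2\sqrt\Delta+e^{-cD}.
\end{equation}
In particular, it is at most $D^{-2}$ for the entropic OT coupling with any $\varepsilon\le D^{-10}$.
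\end{corollary}

It also applies to outlier detection, one of the main uses of LID.

\begin{corollary}\label{cor:outlier}
There is a random point $U$, independent of the pair in Theorem~\ref{th:main}, whose distance from $\M$ is at least $\sqrt D/3$ with probability at least $1-e^{-cD}$, such that every $q$-query test satisfies
\begin{equation}
\big|\Prob(\text{the test accepts }X)-\Prob(\text{the test accepts }U)\big|\le(q+1)e^{-cD}.
\end{equation}
\end{corollary}

Our last result shows that the coupling, and not the data, causes the difficulty.

\begin{theorem}\label{th:indep}
Let $p\in\mathcal P_D$ and $0<t\le D^{-3}$. Let $\hat v$ be any field with $\err_t(\hat v)\le D^{-2}$ for the independent coupling. Given $X\sim p$, draw independent $Z_1,\dots,Z_q\sim\gamma$ and set
\begin{equation}
\hat d=\frac{(1-t)^2}{q}\sum_{j=1}^q\big\|\hat v\big((1-t)X+tZ_j,\,t\big)-(Z_j-X)\big\|^2 .
\end{equation}
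Then $\E|\hat d-\LID(X)|\le\sqrt{2D/q}+C/\sqrt D$.
\end{theorem}

Thus one query distinguishes dimension $1$ from dimension $\lfloor D/2\rfloor$ with probability tending to one. With $O(D)$ queries, rounding $\hat d$ gives the exact LID with probability $0.99$. For the same class of data and the same bound on the training error, exact and entropic OT require $e^{\Omega(D)}$ queries.

\section{Proofs}\label{sec:proofs}

\subsection{Optimal Transport Case: Theorem~\ref{th:main} and Corollaries~\ref{cor:near} and~\ref{cor:outlier}}

Training constrains a model only on typical inputs. With the independent coupling, adding fresh noise to $x$ produces a typical input. With the OT coupling, the noise must resemble the noise that is actually transported to $x$, and we arrange for this noise to carry a signature that $x$ does not reveal.

We place spheres over the vertices of random subcubes of a hypercube. Noise transported to a subcube turns out to be slightly larger, in absolute value, on the free coordinates of that subcube than on its frozen ones. A model loses almost nothing by ignoring the subcube wherever this pattern is absent. But a vertex does not show which of its coordinates are free.

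\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The distribution.} Let $m=\lfloor D/2\rfloor+1$ and $n=D-m$. Write points of $\R^D$ as $z=(a,w)\in\R^n\times\R^m$, and let $\Sigma=\{\pm1\}^n\times S^{m-1}$. All points of $\Sigma$ have norm $\rho=\sqrt{n+1}\le\sqrt D$.

A \emph{block} is a pair $\omega=(\ell,E)$, where $\ell\in\{-1,0,1\}^n$ and $E\subset\R^m$ is a linear subspace of dimension $d(\omega)+1$, with $d(\omega)\in\{d_0,d_1\}$. The coordinates in $F_\ell=\{i:\ell_i=0\}$ are \emph{free} and the others are \emph{frozen}. The block defines a union of $d(\omega)$-dimensional spheres,
\begin{equation}
M_\omega=\{b\in\{\pm1\}^n: b_i=\ell_i\text{ for }i\notin F_\ell\}\times(E\cap S^{m-1})\subset\Sigma .
\end{equation}
With $P_E$ the orthogonal projection onto $E$, its support function is
\begin{equation}
h_\omega(z)=\max_{x\in M_\omega}x\cdot z=V_\ell(a)+\|P_Ew\|,\qquad V_\ell(a)=\sum_{i\notin F_\ell}\ell_ia_i+\sum_{i\in F_\ell}|a_i| .
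\end{equation}

Draw a random block as follows. The $\ell_i$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Independently, $d(\omega)=d_1$ with probability $\kappa$, and $E$ is uniform given its dimension. Let $\Lambda$ be $N$ times this law, and let $\Pi$ be a Poisson process of blocks with intensity $\Lambda$. We choose $N$ and $\kappa$ below.

Call $\Pi$ \emph{separated} if it is nonempty and any two of its blocks have $\ell_i\ell_i'=-1$ for at least $n/16$ indices. In that case, let $\M=\bigcup_{\omega\in\Pi}M_\omega$ and $h=\max_{\omega\in\Pi}h_\omega$. The maximizer $T(z)$ of $x\cdot z$ over $x\in\M$ is unique wherever the convex function $h$ is differentiable, hence almost everywhere. Let $p$ be the law of $T(Z)$ for $Z\sim\gamma$.

\begin{prop}\label{prop:geometry}
If $\Pi$ is separated, then $p\in\mathcal P_D$, the pair $(T(Z),Z)$ is the unique OT coupling, and \eqref{eq:exact} holds.
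\end{prop}

\emph{The signature.} Let $\clip(r)=\min(1,\max(0,r))$. For $y\in\R^D$ and $t\in(0,1]$, define
\begin{equation}\label{eq:gate}
G_\ell(y,t)=\frac1n\sum_{i=1}^n\Big(\mathbf 1\{i\in F_\ell\}-\frac{|F_\ell|}{n}\Big)\clip\Big(\frac{|y_i|-(1-t)}{t}\Big).
\end{equation}
Given a constant $g>0$ and a separated $\Pi$, call $z$ \emph{good} if $\|z\|<2\sqrt D$, the maximizer $T(z)$ is unique, and the block $(\ell,E)$ containing $T(z)$ has $G_\ell(z,1)>2g$. Uniqueness means that a single block attains $h(z)$, that $a_i\ne0$ on its free coordinates, and that $P_Ew\neq0$. The good points therefore form an open set.

\begin{prop}\label{prop:typical}
There are universal constants $g,c_0>0$ and a choice of $N\le e^{n/2500}$ with the following property. Call $\Pi$ admissible if it is separated and its good points have Gaussian measure at least $1-e^{-c_0n}$. Then, for every $\kappa\in[0,1]$, $\Pi$ is admissible with probability at least $1-e^{-c_0n}$.
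\end{prop}

\emph{The field.} Let $K_\omega$ be the convex hull of $M_\omega$. For $t\in(0,1)$, each block has its own velocity field and a gate:
\begin{align}
v_\omega(y,t)&=\frac1t\Big(y-\Proj_{K_\omega}\frac{y}{1-t}\Big),\label{eq:vomega}\\
\chi_\omega(y,t)&=\clip\Big(\min\Big\{\frac{G_\ell(y,t)}{g}-1,\ 13-\frac{\|v_\omega(y,t)\|}{\sqrt D}\Big\}\Big).
\end{align}
The model follows the block with the largest $h_\omega$ among those whose gate is open. To do this continuously, we define, for any finite collection $\Pi$ of blocks,
\begin{align}
W_\omega(y,t)&=\min\Big\{\chi_\omega(y,t),\ \min_{\omega'\in\Pi-\omega}\max\Big\{1-\chi_{\omega'}(y,t),\ \frac{h_\omega(y)-h_{\omega'}(y)}{(1-t)n/16}\Big\}\Big\},\label{eq:weight}\\
\hat v_\Pi&=\sum_{\omega\in\Pi}(2W_\omega-1)_+\,v_\omega .\label{eq:field}
\end{align}
Here $\Pi\pm\omega$ denotes adding or removing one copy of $\omega$, and an empty minimum is $+\infty$.

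\begin{prop}\label{prop:field}
For every finite $\Pi$, the field $\hat v_\Pi$ satisfies Theorem~\ref{th:main}(a). In addition:
\begin{enumerate}
\item[(i)] Its germ at $(y,t)\in\R^D\times(0,1]$ depends only on those blocks of $\Pi$ with $G_\ell(y,t)\ge g$.
\item[(ii)] If $\Pi$ is separated, $z$ is good, and $x$ lies on the same sphere as $T(z)$, then for all $t\in(0,1)$,
\begin{equation}\label{eq:agree}
\big\|\hat v_\Pi\big((1-t)x+tz,\,t\big)-(z-x)\big\|\le4\sqrt D\,\|x-T(z)\| .
\end{equation}
Also, $t\mapsto(1-t)T(z)+tz$ is the only trajectory of $\hat v_\Pi$ tending to $z$ as $t\uparrow1$.
\end{enumerate}
\end{prop}

\emph{Decoupling.} Write $A(\Pi,x)$ for the output of an estimator given $x$ and access to $\hat v_\Pi$. The key step is that the estimator behaves as if its datum had been drawn independently of the model.

\begin{prop}\label{prop:decouple}
There is $\kappa\in[0,1]$ with the following property. Let $\Pi$, $Z\sim\gamma$ and a uniform point $U\in\Sigma$ be independent. For every $q$-query estimator, every set $O$ of outputs and each $k\in\{0,1\}$,
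\begin{equation}\label{eq:decouple}
\Prob\big(\Pi\text{ separated},\ A(\Pi,T(Z))\in O,\ \LID(T(Z))=d_k\big)\le\tfrac12\Prob\big(A(\Pi,U)\in O\big)+3qe^{-2g^2n}.
\end{equation}
\end{prop}

Fix this $\kappa$, and let $(p,\hat v)=(p,\hat v_\Pi)$ with $\Pi$ conditioned to be admissible. Propositions~\ref{prop:geometry} and~\ref{prop:field} give (a), (c) and the first part of (b). By \eqref{eq:agree} with $x=T(z)$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:badloss}
\err_t(\hat v)\le\E\big[(14\sqrt D+\|Z\|)^2\,\mathbf 1\{Z\text{ is not good}\}\big]\le CDe^{-c_0n/2}\le e^{-cD}.
\end{equation}
Finally, take $O=\{d_k\}$ in \eqref{eq:decouple} and sum over $k$. The success probability is at most
\[
\frac{1/2+6qe^{-2g^2n}}{1-e^{-c_0n}},
\]
which gives \eqref{eq:lower} because $n\ge D/2-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Let $\Gamma=h(Z)-X\cdot Z\ge0$, so that $\E\Gamma=\Delta/2$. For a coordinate vector $e$ and $\tau>0$,
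\[
h(Z\pm\tau e)\ge h(Z)-\Gamma\pm\tau X\cdot e,\qquad h(Z\mp\tau e)\ge h(Z)\mp\tau T(Z)\cdot e .
\]
Adding these inequalities gives
\[
\tau|(X-T(Z))\cdot e|\le h(Z+\tau e)+h(Z-\tau e)-2h(Z)+\Gamma .
\]
Points of $\M$ have coordinates in $[-1,1]$, so $|\partial_eh|\le1$. The second derivative of $\tau\mapsto\E h(Z+\tau e)$ is $\E[(Z\cdot e)\,\partial_eh(Z+\tau e)]\le1$. Hence $\E|(X-T(Z))\cdot e|\le\tau+\Delta/(2\tau)$. We optimize over $\tau$ and sum over coordinates, each of which differs by at most $2$, to obtain
\begin{equation}
\E\|X-T(Z)\|^2\le2D\sqrt{2\Delta}.
\end{equation}

When $Z$ is good, we have $\|\hat v(X_t,t)-(Z-X)\|\le8\sqrt D\,\|X-T(Z)\|$. If $X$ and $T(Z)$ lie on the same sphere, this follows from \eqref{eq:agree}. Otherwise $\|X-T(Z)\|\ge2$, and the left side is at most $16\sqrt D$ because $\|\hat v\|\le13\sqrt D$. The remaining $Z$ contribute at most $e^{-cD}$ to the loss, as in \eqref{eq:badloss}. The first statement now follows from \eqref{eq:error}.

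For the entropic coupling, compare with $X=T(Z')$ and $Z=\sqrt{1-\varepsilon}\,Z'+\sqrt\varepsilon\,Z''$, where $Z',Z''\sim\gamma$ are independent. This competitor has excess cost $2(1-\sqrt{1-\varepsilon})\,\E h(Z')\le2\varepsilon D$. By data processing, its mutual information is at most $\frac D2\log\frac1\varepsilon$. The entropic minimizer therefore has $\Delta\le\varepsilon D(2+\frac12\log\frac1\varepsilon)$. For $\varepsilon\le D^{-10}$ the resulting error is $O(D^{-5/2}\sqrt{\log D})$, which is below $D^{-2}$ for large $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outlier}]
Let $U$ be uniform on $\Sigma$. The number of frozen coordinates of a random block that disagree with $U$ is binomial with parameters $n$ and $\frac14$. By Hoeffding's inequality, it exceeds $n/8$ for every block of $\Pi$, except with probability $Ne^{-n/32}$. In that case $U$ is at distance at least $\sqrt{n/2}\ge\sqrt D/3$ from $\M$. Now sum \eqref{eq:decouple} over $k$, once with $O=\{\text{accept}\}$ and once with $O=\{\text{reject}\}$. Conditioning on admissibility changes each probability by $O(e^{-c_0n})$.
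\end{proof}

\subsection{Independent Case: Theorem~\ref{th:indep}}

\begin{proof}[Proof of Theorem~\ref{th:indep}]
Since $(1-t)(Z-X)=Z-X_t$, the exact velocity satisfies
\begin{equation}
(1-t)\big(Z-X-v(X_t,t)\big)=Z-\E[Z\mid X_t].
\end{equation}
Let $P_x$ be the orthogonal projection onto the tangent space of $\M$ at $x$. The next proposition says that the unpredictable part of the noise is its tangential part.

\begin{prop}\label{prop:tangent}
For $p\in\mathcal P_D$, the independent coupling and $0<t\le\frac12$,
\[
\big(\E\big\|Z-\E[Z\mid X_t]-P_XZ\big\|^2\big)^{1/2}\le CtD^2 .
\]
\end{prop}

Under the assumptions of the theorem, it follows that $(1-t)(Z-X-\hat v(X_t,t))=P_XZ+\eta$, where $\E\|\eta\|^2\le C/D^2$. By the Cauchy--Schwarz inequality,
\[
\E\big|\|P_XZ+\eta\|^2-\|P_XZ\|^2\big|\le C/\sqrt D .
\]
Given $X$, the variables $\|P_XZ_j\|^2$ are independent and chi-squared, with mean $\LID(X)$ and variance at most $2D$. The expected distance of their average from $\LID(X)$ is therefore at most $\sqrt{2D/q}$.
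\end{proof}

\section{Conclusions and Future Work}

The guarantee of \citet{leung2025} cannot be extended to a tractable black-box estimator for trained models from every flow matching method. An OT flow can generate its data almost perfectly while concealing the dimension at a typical datum, and even whether a given point is near the data. Independent noise prevents this, because it lets the estimator reproduce the inputs on which the model was trained.

Our result is asymptotic and concerns the worst case. The constant $c$ that we obtain is very small. We show that low training error and Lipschitz regularity do not suffice, and we do not claim that gradient descent on a particular architecture finds the field \eqref{eq:field}. A positive result for trained OT flows must use something more, such as accuracy at atypical inputs, knowledge of the noise that generated the datum, or a restriction on the data such as a small number of components.

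Two cases remain open. The OT coupling is a fixed point of rectification \citep{liu2023}, but our proof does not cover a fixed number of rectification rounds started from the independent coupling. It also covers minibatch OT only when the batches are large enough to make $\Delta$ small in Corollary~\ref{cor:near}. It would be interesting to determine how the query complexity grows with the batch size, since batch size one is the setting of Theorem~\ref{th:indep} and infinite batch size is that of Theorem~\ref{th:main}.

\begin{thebibliography}{99}

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo2023}
M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. In \emph{ICLR}, 2023.

\bibitem[Balakrishnan(2026)]{balakrishnan2026}
S.~Balakrishnan. The fundamental limits of valid transport map estimation. arXiv:2606.30574, 2026.

\bibitem[Fukumizu et~al.(2026)]{fukumizu2026}
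K.~Fukumizu, W.~Huang, H.~Bao, S.~Xu, and N.~Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kamkari et~al.(2024)]{kamkari2024}
H.~Kamkari, B.~L. Ross, R.~Hosseinzadeh, J.~C. Cresswell, and G.~Loaiza-Ganem. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. In \emph{NeurIPS}, 2024.

\bibitem[Khoo et~al.(2026)]{khoo2026}
S.~Khoo, S.~Liu, and M.~Beaumont. Local manifold identification with latent linear models and OT flows. arXiv:2612.10081, 2026.

\bibitem[Last and Penrose(2017)]{last2017}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Leung et~al.(2025)]{leung2025}
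K.~K. Leung, R.~Hosseinzadeh, and G.~Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. \emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.

\bibitem[Liu et~al.(2023)]{liu2023}
X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In \emph{ICLR}, 2023.

\bibitem[Montanari and Vu(2025)]{montanari2025}
A.~Montanari and V.~Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

\bibitem[Mora and Zdeborov\'a(2008)]{mora2008}
T.~Mora and L.~Zdeborov\'a. Random subcubes as a toy model for constraint satisfaction problems. \emph{Journal of Statistical Physics}, 131:1121--1138, 2008.

\bibitem[Pooladian et~al.(2023)]{pooladian2023}
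A.-A. Pooladian, H.~Ben-Hamu, C.~Domingo-Enrich, B.~Amos, Y.~Lipman, and R.~T.~Q. Chen. Multisample flow matching: Straightening flows with minibatch couplings. In \emph{ICML}, 2023.

\bibitem[Seo et~al.(2026)]{seo2026}
J.~Seo, W.~Jeong, and J.~Kim. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker-Planck equation. arXiv:2609.04822, 2026.

\bibitem[Sobieski et~al.(2026)]{sobieski2026}
B.~Sobieski, M.~Tivnan, M.~J. W{\l}odarczyk, D.~P{\l}udowski, P.~Jin, P.~Biecek, and Q.~Li. Local intrinsic dimension unveils hallucinations in diffusion models. arXiv:2605.05026, 2026.

\bibitem[Stanczuk et~al.(2024)]{stanczuk2024}
J.~Stanczuk, G.~Batzolis, T.~Deveney, and C.-B. Sch\"onlieb. Diffusion models encode the intrinsic dimension of data manifolds. In \emph{ICML}, 2024.

\bibitem[Tempczyk et~al.(2022)]{tempczyk2022}
P.~Tempczyk, R.~Michaluk, {\L}.~Garncarek, P.~Spurek, J.~Tabor, and A.~Goli\'nski. LIDL: Local intrinsic dimension estimation using approximate likelihood. In \emph{ICML}, 2022.

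\bibitem[Tong et~al.(2024)]{tong2024}
A.~Tong, K.~Fatras, N.~Malkin, G.~Huguet, Y.~Zhang, J.~Rector-Brooks, G.~Wolf, and Y.~Bengio. Improving and generalizing flow-based generative models with minibatch optimal transport. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Xun and Price(2026)]{xun2026}
Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

\bibitem[Yeats et~al.(2025)]{yeats2025}
E.~Yeats, A.~Jacobson, D.~Hannan, Y.~Jia, T.~Doster, H.~Kvinge, and S.~Mahan. A connection between score matching and local intrinsic dimension. arXiv:2510.12975, 2025.

\end{thebibliography}

\appendix

\section{Proofs for the Optimal Transport Case}

We use two standard results. The first is Hoeffding's inequality \citep[Theorems 1 and 4]{hoeffding1963}. If $S$ is a sum of $k$ variables in $[0,1]$, either independent or sampled without replacement from a fixed list, then $\Prob(S-\E S\ge\lambda)\le e^{-2\lambda^2/k}$ for $\lambda>0$, and likewise for the lower tail. The second is the Mecke formula \citep[Theorem 4.1]{last2017}. For a Poisson process $\Pi$ with finite intensity $\Lambda$ and a measurable $f\ge0$,
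\begin{equation}\label{eq:mecke}
\E\sum_{\omega\in\Pi}f(\omega,\Pi)=\int\E f(\omega,\Pi+\omega)\,\Lambda(\rd\omega).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:geometry}]
Every coupling of $p$ and $\gamma$ satisfies $\E[X\cdot Z]\le\E h(Z)$, with equality exactly when $X=T(Z)$ almost surely. This proves optimality and uniqueness. By separation, each vertex $b$ carries at most one sphere. Distinct spheres are thus at distance at least $2$, and since all points of $\M$ have the same norm,
\begin{equation}\label{eq:margin}
x\cdot(x-x'')=\tfrac12\|x-x''\|^2\ge2\qquad\text{for $x,x''$ on different spheres.}
\end{equation}
Fix a sphere $S=\{b\}\times(E\cap S^{m-1})$ of dimension $d$, and a point $x=(b,u)\in S$.

\emph{The exact identity.} By \eqref{eq:margin}, for $y=(a,w)$ near $x$ we have $T(y)=(b,P_Ew/\|P_Ew\|)$. In particular, $\nabla T(x)$ is the orthogonal projection onto the tangent space of $S$. Fix $t$. For $y$ close enough to $x$, the point $z=T(y)+(y-T(y))/t$ is also near $x$, and the same formula gives $T(z)=T(y)$. Since $y=(1-t)T(z)+tz$, equation \eqref{eq:otvel} yields $v(y,t)=(y-T(y))/t$. Hence $t\Tr\nabla v(x,t)=D-d$.

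\emph{The density.} Let $\mathcal C_x$ be the cone of points $z=(a,ru+w^\perp)$, with $r>0$ and $w^\perp\in E^\perp$, for which $x\cdot z=h(z)$. It lies in a linear space of dimension $D-d$, and contains a neighbourhood of $x$ in that space. Let $\varphi$ be the density of $\gamma$. Polar coordinates in $E$ show that the density of $p$ on $S$ is
\begin{equation}
p(x)=\int_{\mathcal C_x}r^d\varphi(z)\,\rd z>0 .
\end{equation}

Take $x'=(b,u')\in S$ with $\theta=\rho\|x-x'\|<1$. Let $R$ be the rotation in the plane of $u$ and $u'$ that takes $x$ to $x'$, and let $J(z)=z+\theta\|z\|x/\rho$. On the linear span of $\mathcal C_x$, the map $J$ is injective, increases $r$, and has Jacobian determinant at least $1-\theta$. Also, $\|J(z)\|\le(1+\theta)\|z\|$.

We claim that $RJ$ maps $\mathcal C_x$ into $\mathcal C_{x'}$. For $z\in\mathcal C_x$, the $E$-component of $RJ(z)$ is a positive multiple of $u'$, so $x'$ is the maximizer within $S$. For $x''\in\M\setminus S$ we have $\|x''-R^{-1}x''\|\le\|x-x'\|$, because the last $m$ coordinates of $x''$ form a unit vector. By \eqref{eq:margin},
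\[
RJ(z)\cdot(x'-x'')=J(z)\cdot(x-x'')+J(z)\cdot(x''-R^{-1}x'')\ge\frac{2\theta\|z\|}{\rho}-2\|z\|\,\|x-x'\|=0 .
\]
This proves the claim. Changing variables, and then rescaling the cone, gives
\[
p(x')\ge(1-\theta)\int_{\mathcal C_x}r^d\varphi\big((1+\theta)z\big)\,\rd z=(1-\theta)(1+\theta)^{-D}p(x).
\]
Applying this along finer and finer subdivisions of a geodesic shows that $\log p$ is Lipschitz on $S$, with constant $(D+1)\rho\le D^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
\emph{A tilted law.} Let $\beta=10^{-4}$ and
\begin{equation}
\iota(a,\ell)=\beta V_\ell(a)-\sum_{i=1}^n\log\Big(\tfrac34e^{\beta|a_i|}+\tfrac14e^{-\beta|a_i|}\Big).
\end{equation}
Start from the law under which $a$ is standard Gaussian and $\ell$ is drawn independently, as in a random block. Let $\Q$ have density $e^{\iota}$ with respect to this law. Then $\Q$ is a probability measure under which the pairs $(a_i,\ell_i)$ are i.i.d., $a$ is still standard Gaussian, and
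\[
\Q(\ell_i=0\mid a)=\frac{2}{3+e^{-2\beta|a_i|}} .
\]
This is strictly increasing in $|a_i|$. The covariance of $\mathbf 1\{\ell_i=0\}$ and $\clip|a_i|$ under $\Q$ is therefore a positive universal constant, which we define to be $3g$.

For $z=(a,w)$, the quantity $G_\ell(z,1)$ is the corresponding empirical covariance. It is built from three averages of i.i.d.\ variables in $[0,1]$, and it exceeds $2g$ if each average deviates from its mean by less than $g/3$. Hence
\begin{equation}\label{eq:Qgate}
\Q\big(G_\ell(z,1)\le2g\big)\le6e^{-2g^2n/9}.
\end{equation}

Under $\Q$, the variable $\iota$ is a sum of $n$ i.i.d.\ terms, and the $i$-th is bounded in absolute value by $2\beta|a_i|$. These terms are sub-Gaussian. Their mean $I$ is a relative entropy, so $0\le I\le2\beta$. Set $\alpha=\min(\beta,g^2/36)$ and $N=e^{(I+2\alpha)n}\le e^{n/2500}$. Sub-Gaussian concentration gives
\begin{equation}\label{eq:Qinfo}
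\Q(|\iota-In|>\alpha n)\le e^{-cn}.
\end{equation}

\emph{The maximizing block.} Let $Z=(a,w)\sim\gamma$ be independent of $\Pi$. Each of the following events has probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(1)] \emph{Some block of $\Pi$ has $\iota(a,\ell)\ge(I-\alpha)n$.} By \eqref{eq:Qinfo} and Markov's inequality, $\Q(|\iota-In|\le\alpha n\mid a)\ge\frac12$ outside an exponentially unlikely set of $a$. For the remaining $a$, the number of blocks in this window is Poisson with mean at least $\frac12Ne^{-(I+\alpha)n}=\frac12e^{\alpha n}$.
\item[(2)] \emph{No block of $\Pi$ has both $\iota(a,\ell)\ge(I-2\alpha)n$ and $G_\ell(Z,1)\le2g$.} By \eqref{eq:Qgate}, the expected number of such blocks is at most $Ne^{-(I-2\alpha)n}\cdot6e^{-2g^2n/9}\le6e^{-g^2n/9}$.
\item[(3)] $\|Z\|<2\sqrt D$. This is Gaussian concentration.
\end{enumerate}
Since $0\le\|P_Ew\|\le\|Z\|$, events (1) and (3) imply that any block maximizing $h_\omega(Z)$ has
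\[
\iota(a,\ell)\ge(I-\alpha)n-2\beta\sqrt D\ge(I-2\alpha)n .
\]
On (2), that block has $G_\ell(Z,1)>2g$. None of these estimates depends on $\kappa$.

\emph{Separation.} Two independent blocks have $\ell_i\ell_i'=-1$ with probability $\frac18$, independently over $i$. By Hoeffding's inequality, the expected number of pairs in $\Pi$ with fewer than $n/16$ such indices is at most $N^2e^{-n/128}\le e^{-cn}$. Also, $\Pi$ is empty with probability $e^{-N}$.

Thus, with probability at least $1-e^{-cn}$, $\Pi$ is separated and $Z$ is good. Markov's inequality, applied to the conditional probability of failure given $\Pi$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
\emph{Regularity.} At each $(y,t)$, at most one term of \eqref{eq:field} is nonzero. Indeed, suppose that $W_\omega$ and $W_{\omega'}$ both exceed $\frac12$. Then $1-\chi_\omega$ and $1-\chi_{\omega'}$ are both below $\frac12$. Now \eqref{eq:weight} forces both $h_\omega(y)>h_{\omega'}(y)$ and $h_{\omega'}(y)>h_\omega(y)$, which is impossible. A nonzero term has $\chi_\omega>0$, and hence $\|v_\omega\|\le13\sqrt D$. Since $W_\omega\le1$, we get $\|\hat v_\Pi\|\le13\sqrt D$. Continuity is clear from the formulas.

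Put $L=1/(t(1-t))$. As functions of $y$, the field $v_\omega$ is $2L$-Lipschitz, $G_\ell$ is $1/(t\sqrt n)$-Lipschitz, and $h_\omega$ is $\rho$-Lipschitz. Minima and maxima preserve Lipschitz bounds, so $W_\omega$ is $CL/\sqrt D$-Lipschitz. Because $\|v_\omega\|\le13\sqrt D$ wherever its coefficient is nonzero, each term of \eqref{eq:field} is $CL$-Lipschitz. At most two terms contribute to a difference $\hat v_\Pi(y,t)-\hat v_\Pi(y',t)$, so the sum is also $CL$-Lipschitz.

\emph{Part (i).} If a block $\omega'=(\ell',E')$ has $G_{\ell'}(y,t)<g$, then $\chi_{\omega'}$ vanishes near $(y,t)$. This includes $t=1$, since $G_{\ell'}$ is continuous there. The term of $\omega'$ in \eqref{eq:field} then vanishes. Its entry in any other $W_\omega$ is at least $1\ge\chi_\omega$, and does not affect the minimum. Deleting $\omega'$ therefore leaves the germ unchanged.

\emph{Part (ii).} Let $z=(a,w)$ be good, with $T(z)=(b,u)\in M_\omega$ and $\omega=(\ell,E)$. Write $x=(b,u')$, $y=(1-t)x+tz$, $\sigma=t/(1-t)$ and $P_Ew=ru$, where $0<r<2\sqrt D$.

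We first bound the error of $v_\omega$. On free coordinates, $b_i$ is the sign of $a_i$. The projection of $y/(1-t)=x+\sigma z$ onto $K_\omega$ is therefore $(b,\tilde u)$, where $\tilde u$ is the projection of $u'+\sigma ru$ onto the unit ball of $E$. The points $(1+\sigma r)u'$ and $(1+\sigma r)u$ project to $u'$ and $u$. Since projections are nonexpansive,
\[
\|\tilde u-u'\|\le\sigma r\|u-u'\|\qquad\text{and}\qquad\|\tilde u-u\|\le\|u-u'\| .
\]
Using $z-x=(y-x)/t$, and treating $t\le\frac12$ and $t>\frac12$ separately, we obtain
\begin{equation}\label{eq:blockerror}
\|v_\omega(y,t)-(z-x)\|=\frac{\|\tilde u-u'\|}{t}\le\frac{\min(\sigma r,2)}{t}\,\|u-u'\|\le4\sqrt D\,\|x-T(z)\| .
\end{equation}
In particular, $\|v_\omega(y,t)\|\le11\sqrt D$.

Next we show that the gate is open. The quantity $(|y_i|-(1-t))/t$ equals $|a_i|$ on free coordinates, and is at most $|a_i|$ on frozen ones. Frozen coordinates have nonpositive coefficients in \eqref{eq:gate}. Thus $G_\ell(y,t)\ge G_\ell(z,1)>2g$, and $\chi_\omega(y,t)=1$.

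Finally, let $x''=(b'',u'')$ belong to another block. We have $z\cdot(T(z)-x'')\ge0$, and separation gives $b\cdot(b-b'')\ge n/8$. Therefore
\[
y\cdot(T(z)-x'')\ge(1-t)\,x\cdot(T(z)-x'')\ge(1-t)(n/8-2)\ge(1-t)n/16 .
\]
It follows that $W_\omega(y,t)=1$ and $\hat v_\Pi(y,t)=v_\omega(y,t)$. Now \eqref{eq:agree} follows from \eqref{eq:blockerror}.

Taking $x=T(z)$ shows that the straight line is a trajectory. For all $(y,t)$ near $(z,1)$, we have $v_\omega(y,t)=(y-T(y))/t$, the gate $\chi_\omega$ equals $1$, and $h_\omega$ exceeds every other $h_{\omega'}$ by a fixed positive amount. So $\hat v_\Pi=(y-T(y))/t$ there, and this is smooth up to $t=1$. Together with the Lipschitz bound for $t<1$, this gives uniqueness.
\end{proof}

Before proving Proposition~\ref{prop:decouple}, we establish two claims. By conditioning on its random seed, we may assume that the estimator is deterministic. We let it run on every finite $\Pi$, separated or not, stopping it after $q$ queries. Let $\Omega$ be the space of all blocks, and define
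\[
H(\Pi,x)=\{(\ell,E)\in\Omega:\ G_\ell(y,t)\ge g\text{ for some query $(y,t)$ in the run on }(\Pi,x)\}.
\]

\begin{claim}\label{cl:local}
If $\Pi$ and $\Pi'$ have the same restriction to $H(\Pi,x)$, then the runs on $(\Pi,x)$ and $(\Pi',x)$ are identical. In particular, $\omega\in H(\Pi+\omega,x)$ implies $\omega\in H(\Pi,x)$.
\end{claim}

\begin{proof}
If the two runs agree so far, they make the same next query, and Proposition~\ref{prop:field}(i) shows that they receive the same answer. The first statement follows by induction. If $\omega\notin H(\Pi,x)$, it gives $H(\Pi+\omega,x)=H(\Pi,x)$, which proves the second.
\end{proof}

Let $\mathfrak G$ be the product of the group of signed permutations of $\R^n$ and the orthogonal group of $\R^m$. It acts on points and on blocks, preserves $\gamma$ and $\Lambda$, and is transitive on $\Sigma$.

\begin{claim}\label{cl:hidden}
Let $\mu$ be a finite $\mathfrak G$-invariant measure on $\Sigma\times\Omega$. For every fixed $\Pi$,
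\[
\mu\{(x,\omega):\omega\in H(\Pi,x)\}\le qe^{-2g^2n}\,\mu(\Sigma\times\Omega).
\]
\end{claim}

\begin{proof}
Fix $b\in\{\pm1\}^n$ and restrict $\mu$ to $x\in\{b\}\times S^{m-1}$. Each permutation of the first $n$ coordinates can be given signs in exactly one way so that it fixes $b$. These signed permutations fix every such $x$ and preserve the restricted measure. We may therefore replace $\omega$ by its image under a uniformly random one of them, leaving $x$ unchanged.

The free set of this image is a uniformly random subset $F$ of a given size. The queries depend only on $(\Pi,x)$, so they are fixed. At any one query, $nG_\ell=\sum_{i\in F}\zeta_i-|F|\bar\zeta$, for fixed numbers $\zeta_i\in[0,1]$ with average $\bar\zeta$. By Hoeffding's inequality for sampling without replacement, this is at least $gn$ with probability at most $e^{-2g^2n}$. Take a union bound over the queries, and sum over $b$.
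\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
Let $T_\omega(z)$ be the maximizer of $x\cdot z$ over $M_\omega$, which is unique for almost every $z$. Define
\begin{equation}
B=B(z,\omega)=\{\omega'\in\Omega:h_{\omega'}(z)\ge h_\omega(z)\},\qquad\nu(\rd z,\rd\omega)=e^{-\Lambda(B)}\,\gamma(\rd z)\,\Lambda(\rd\omega).
\end{equation}
The measure $\nu$ is $\mathfrak G$-invariant. By \eqref{eq:mecke}, its total mass is the expected number of blocks $\omega\in\Pi$ with no other block in $B(Z,\omega)$. There is at most one such block. Similarly, $\int\Lambda(B)\,\rd\nu$ is the expected number of blocks with exactly one other block in $B(Z,\omega)$. There are at most two of these, since the lowest of any three blocks has two others at least as high. Hence
\begin{equation}\label{eq:masses}
\int\rd\nu\le1,\qquad\int\Lambda(B)\,\rd\nu\le2 .
\end{equation}

\emph{Choice of $\kappa$.} Let $\nu_k$ be the restriction of $\nu$ to $d(\omega)=d_k$. Its mass is continuous in $\kappa$ by dominated convergence. We have $\nu_1=0$ when $\kappa=0$, and $\nu_0=0$ when $\kappa=1$. Choose $\kappa$ so that the two masses are equal, and hence at most $\frac12$. This choice does not involve the estimator.

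From now on, write $x=T_\omega(z)$. The image of $\nu_k$ under $(z,\omega)\mapsto x$ is $\mathfrak G$-invariant, so it is a multiple of the uniform law on $\Sigma$. Therefore
\begin{equation}\label{eq:null}
\int\Prob\big(A(\Pi,x)\in O\big)\,\rd\nu_k\le\tfrac12\Prob\big(A(\Pi,U)\in O\big).
\end{equation}

\emph{The true experiment.} When $\Pi$ is separated, there is almost surely a unique block $\omega$ maximizing $h_\omega(Z)$. Then $T(Z)=T_\omega(Z)$, and its LID is $d(\omega)$. A Poisson process has no point in $B$ with probability $e^{-\Lambda(B)}$, independently of its restriction $\Pi|_{B^c}$. So \eqref{eq:mecke} bounds the left side of \eqref{eq:decouple} by
\begin{equation}\label{eq:planted}
\int\Prob\big(A(\Pi|_{B^c}+\omega,\,x)\in O\big)\,\rd\nu_k .
\end{equation}

\emph{Comparing the two.} By Claim~\ref{cl:local}, the runs in \eqref{eq:null} and \eqref{eq:planted} coincide unless $H(\Pi,x)$ contains $\omega$ or a block of $\Pi|_B$.

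For the first possibility, apply Claim~\ref{cl:hidden} to the image of $\nu$ under $(z,\omega)\mapsto(x,\omega)$, and average over $\Pi$. With \eqref{eq:masses}, this gives
\[
\int\Prob\big(\omega\in H(\Pi,x)\big)\,\rd\nu\le qe^{-2g^2n}.
\]
For the second, \eqref{eq:mecke} and Claim~\ref{cl:local} give
\[
\E\sum_{\omega'\in\Pi|_B}\mathbf 1\{\omega'\in H(\Pi,x)\}=\int_B\Prob\big(\omega'\in H(\Pi+\omega',x)\big)\,\Lambda(\rd\omega')\le\int_B\Prob\big(\omega'\in H(\Pi,x)\big)\,\Lambda(\rd\omega').
\]
The image of $\mathbf 1\{\omega'\in B\}\,\Lambda(\rd\omega')\,\nu(\rd z,\rd\omega)$ under $(z,\omega,\omega')\mapsto(x,\omega')$ is $\mathfrak G$-invariant, and has mass at most $2$ by \eqref{eq:masses}. By Claim~\ref{cl:hidden}, the integral of the last display against $\nu$ is at most $2qe^{-2g^2n}$.

Thus \eqref{eq:planted} exceeds the left side of \eqref{eq:null} by at most $3qe^{-2g^2n}$, which proves \eqref{eq:decouple}.
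\end{proof}

\section{Proofs for the Independent Case}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Let $\sigma=t/(1-t)\le2t$ and $Y=X_t/(1-t)=X+\sigma Z$. With $Z^\perp=Z-P_XZ$, we have
\begin{equation}\label{eq:split}
Z-\E[Z\mid Y]-P_XZ=\big(Z^\perp-\E[Z^\perp\mid Y]\big)-\E[P_XZ\mid Y].
\end{equation}

\emph{The normal part.} Let $\pi(y)$ be a measurably chosen nearest point of $\M$ to $y$. For all $x\in\M$ and $\xi\in\R^D$,
\[
\|\pi(x+\xi)-x-P_x\xi\|\le C\|\xi\|^2 .
\]
If $\|\xi\|\le\frac12$, the nearest point lies on the sphere containing $x$. It is obtained by projecting onto the affine hull of that sphere and normalizing about its centre, so the bound follows from Taylor's theorem for $u\mapsto u/\|u\|$ on $\{\|u\|\ge\frac12\}$. If $\|\xi\|>\frac12$, the left side is at most $3\|\xi\|\le6\|\xi\|^2$.

It follows that $Z^\perp$ is within $C\sigma\|Z\|^2$ of $(Y-\pi(Y))/\sigma$, which is a function of $Y$. Conditional expectation is the best approximation in $L^2$ by functions of $Y$. The first term on the right of \eqref{eq:split} therefore has $L^2$ norm at most $C\sigma D$.

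\emph{The tangential part.} On a unit sphere $S$ of dimension $d$ and centre $o$, every Lipschitz function $f$ satisfies
\[
\int_S\nabla_Sf\,\rd x=d\int_Sf(x)\,(x-o)\,\rd x .
\]
This follows by integration by parts from $\Delta_S(x-o)=-d(x-o)$. Apply it to $f(x)=p(x)\exp(-\|y-x\|^2/2\sigma^2)$, sum over the spheres, and normalize. Writing $o(X)$ for the centre of the sphere containing $X$, we get
\[
\E\big[\nabla_{\M}\log p(X)+\sigma^{-1}P_XZ\,\big|\,Y\big]=\E\big[\LID(X)\,(X-o(X))\,\big|\,Y\big].
\]
Hence $\|\E[P_XZ\mid Y]\|\le\sigma(D^2+D)$. Combining the two bounds in \eqref{eq:split} proves the proposition.
\end{proof}

\end{document}
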